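# The Learning Curve of Soft-Margin SVM Batch Mode Active Learning Has Exponent 1/√2

Claude

*Autonomous unpublished manuscript*

Relevance feedback systems commonly retrain a soft-margin support vector machine (SVM) with a fixed regularization parameter and then request labels for a batch of examples on its decision boundary. Two basic questions about this loop have lacked answers. First, how fast does its generalization error decrease? Second, is that rate improved by a diversified batch or by a kernel learned from unlabeled data? We answer both for linear classifiers on Gaussian features, in the limit of a large unlabeled pool. Almost surely, the error after $t$ rounds is at most $t^{-1/\sqrt2+o(1)}$, and the average error over these rounds equals $t^{-1/\sqrt2+o(1)}$. This irrational exponent is the same for every dimension, covariance, regularization parameter, deformed linear kernel and batch size, and for every rate of random label noise below one half, including zero. It is also unchanged by a broad class of diversity rules. The proof shows that the current error is set by the number of much older queries that have reached the edge of the margin, which leads to a self-consistency equation for the learning curve.

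Categories and Subject Descriptors: H.3.3 [**Information Search and Retrieval**]: Relevance feedback; I.2.6 [**Artificial Intelligence**]: Learning

General Terms: Algorithms, Theory

Additional Key Words and Phrases: batch mode active learning, uncertainty sampling, hinge loss, learning curves

## 1. INTRODUCTION

SVM active learning alternates between training a classifier and labeling the examples nearest to its boundary [Tong and Koller 2000; Schohn and Cohn 2000]. It became a standard method of relevance feedback in image retrieval [Tong and Chang 2001]. Hoi et al. [2009] added a kernel learned from unlabeled data and a min-max rule for choosing whole batches. They left open how such a scheme affects the generalization error.

Two difficulties stand in the way of an answer. First, every classifier is trained on queries chosen by all of its predecessors, so the training set is not a sample from any fixed distribution. Second, the hinge loss is linear near the decision boundary, so new queries push the classifier without adding curvature that would hold it in place. We call these the "*memory problem*" and the "*flatness problem*".

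We resolve both by studying the **stiffness** of the SVM objective, that is, its curvature transverse to the target direction. Errors make the weight vector grow. This growth carries old queries to the edge of the margin, where they supply stiffness, and stiffness in turn limits the error. Solving this cycle gives the exponent $1/\sqrt2$. To our knowledge, it is the first sharp learning curve published for this algorithm.

Section 2 discusses earlier work. Section 3 gives the model and the results, Section 4 draws their consequences, and Section 5 lists limitations. The proofs are in the appendices.

## 2. RELATED WORK

Theory for actively learned halfspaces divides into work on *specially designed algorithms* and work on *uncertainty sampling as practiced*. In the first group, exponential convergence is known for a modified perceptron [Dasgupta et al. 2005] and for sampling from prescribed shrinking bands [Balcan and Long 2013]. It is also attainable under bounded label noise [Yan and Zhang 2017]. These methods control their step sizes or band widths in ways that the SVM loop does not.

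In the second group, Kinzel and Ruján [1990] studied Hebbian learning from queries placed exactly on the current boundary, an idealization that we share. Raj and Bach [2022], Liu and Li [2023] and Cui et al. [2026] analyze uncertainty sampling with one gradient step per label. Cui and Lu [2026] treat iterated retraining when the dimension is proportional to the sample size. The work closest to ours is that of Mussmann and Liang [2018], who allow full retraining and prove convergence to a stationary point of a smoothed zero-one loss. They require a smooth loss and a regularization parameter that grows with the label budget, and they do not determine the decay of the error.

Two ideas from elsewhere deserve credit. Lemma 7 adapts a device of Shamir and Zhang [2013], who bound the last iterate of stochastic gradient descent by using earlier iterates as comparison points. The appearance of an irrational exponent from a relation between a function and its inverse is familiar from the self-describing sequence of Golomb [1966].

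## 3. THE LEARNING CURVE OF SVM BATCH MODE ACTIVE LEARNING

We describe the algorithm, state the main theorem, and reduce it to five intermediate results.

### 3.1 Preliminaries

Images are vectors $x\sim N(0,\Sigma)$ in $\mathbb R^d$, with $d\ge2$ and $\Sigma\succ0$. The label is $\operatorname{sign}(w^*\cdot x)$ for some $w^*\neq0$, flipped independently with probability $\eta\in[0,1/2)$. It is a fair coin if $w^*\cdot x=0$. Let $\operatorname{err}(w)$ be the probability that $w\cdot x$ and $w^*\cdot x$ have different signs.

The kernel is $x^\top Gx'$ for a fixed $G\succ0$. This includes the linear kernel deformed by the graph Laplacian of a finite unlabeled sample, as in Hoi et al. [2009], since that deformation adds a positive semidefinite quadratic form to the regularizer. For a fixed $\lambda>0$, the SVM minimizes
$$\frac\lambda2w^\top G^{-1}w+\sum_{(x,y)\text{ labeled}}(1-y\,w\cdot x)_+ .\tag{1}$$

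The batch criterion in Eq. (10) of Hoi et al. [2009] minimizes (1) plus $\sum_{x\in\mathcal S}|w\cdot x|$, jointly over $w$ and the batch $\mathcal S$. When batches on the current boundary are available, they are exactly its minimizers. As the pool grows, the $m$ points nearest to the boundary become independent draws from the conditional law on it. We study this limit.

> **Algorithm 1** SVM batch mode active learning with a large pool
>
> PARAMETERS: batch size $k\ge1$, shortlist size $m\ge k$, and $\lambda,G$
>
> PROCEDURE: start with no labels. For $t=1,2,\dots$:
> 1. Let $w_t$ minimize (1).
> 2. Draw $x_1,\dots,x_m$ independently from the law of $x$ given $w_t\cdot x=0$. In round 1, use any fixed hyperplane through the origin.
> 3. Select $k$ candidates, including $x_1$, by a fixed measurable rule applied to the matrix $(x_i^\top\Sigma^{-1}x_j)$.
> 4. Add the selected examples and their labels to the training set.

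The case $m=k$ is conventional SVM active learning. For $\Sigma=I$, step 3 also covers re-ranking the shortlist by angular diversity [Brinker 2003], or by the greedy rule of Hoi et al. with an RBF or linear redundancy term.

**Remark I** Hoi et al. derive their Eq. (10) from their Eq. (9) by exchanging a maximum and a minimum. The two criteria differ in general. With no labels, $k=1$ and $x^\top Gx\le\lambda$, the value of (9) at $x$ is $1-x^\top Gx/(2\lambda)$, whereas that of (10) does not depend on $x$. We treat (10), on which their algorithms are based.

### 3.2 The Main Result

THEOREM 1. *For every choice of the parameters above, Algorithm 1 satisfies, almost surely as $t\to\infty$,*
$$\operatorname{err}(w_t)\le t^{-1/\sqrt2+o(1)},\qquad \frac1t\sum_{s=2}^t\operatorname{err}(w_s)=t^{-1/\sqrt2+o(1)},\qquad \|w_t\|=t^{1-1/\sqrt2+o(1)}.$$

The second statement shows that the exponent in the first cannot be improved.

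### 3.3 Errors and the Growth of the Classifier

After a linear change of variables we may assume that $\Sigma=I$ and $\|w^*\|=1$, with regularizer $\frac12w^\top Qw$ for some $Q\succ0$. We represent a labeled example by $v=yx$ and write $\xi=v\cdot w^*$. Let $B_t$ be the batch of round $t$, and let $\mathcal L_t=\bigcup_{s<t}B_s$. Then $w_t$ minimizes
$$F_t(w)=\tfrac12w^\top Qw+\sum_{v\in\mathcal L_t}(1-v\cdot w)_+ .$$
We call $\mathbb Rw^*$ the *axis*, and the hyperplane $\{w:v\cdot w=1\}$ the *kink* of $v$. Write
$$w_t=a_tw^*+u_t,\qquad u_t\perp w^*,\qquad r_t=\|u_t\|.$$
Let $P_t$ be the orthogonal projection onto the boundary of round $t$, and put
$$\sigma_t=\|P_tw^*\|,\qquad e_t=P_tw^*/\sigma_t\ \ (\text{if }\sigma_t>0),\qquad S_t=\sum_{s<t}\sigma_s .$$
Thus $r_t=\|w_t\|\sigma_t$, and $\sigma_t=\sin(\pi\operatorname{err}(w_t))$ for $t\geq2$.

THEOREM 2. *Almost surely, $r_t\to0$, $a_t=\Theta(S_t)$, and $S_t\ge t^{1/14}$ for large $t$.*

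Appendix B proves this theorem. It says that the norm of the classifier measures its cumulative error.

### 3.4 Stiffness Determines the Error

For $b\ge1$ put $\rho_s=b\sigma_s$ and define the quadratic form
$$M_t(b)[\Delta]=\|\Delta\|^2+\sum_{s<t,\ \sigma_s>0}\frac{e^{-1/(2\rho_s^2)}}{\rho_s}\Big(\|P_s\Delta\|^2+(\rho_s^{-2}-1)(e_s\cdot\Delta)^2\Big).\tag{2}$$
Up to constants, the term of round $s$ is its expected contribution to the Hessian of $F_t$ at $bw^*$. Let $h_t(b)$ and $H_t(b)$ be the minimum and maximum of (2) over unit vectors orthogonal to $w^*$. The *stiffness* is $h_t=h_t(a_t)$.

THEOREM 3. *Almost surely the following hold.*

(i) $r_t\le a_t^{o(1)}/h_t$.

(ii) *Suppose that $|a_l/a_i-1|\le(\log a_i)^{-4}$ for all $i\le l\le j$. Then $M_j(a_i)[e]\le a_i^{o(1)}M_i(a_i)[e]$ as $i\to\infty$, uniformly in $j$ and in $e\perp w^*$.*

Part (ii) says that stiffness cannot jump. The next theorem says that the bound in part (i) is often attained.

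THEOREM 4. *Fix $\varepsilon>0$. Almost surely, for all large $i$, at least $a_i^{2-\varepsilon}h_i$ rounds $l$ satisfy $a_l\le2a_i$ and $a_i^{-\varepsilon}\le a_ih_i\sigma_l\le a_i^{\varepsilon}$.*

The proofs are in Appendices C and D.

### 3.5 The Self-Consistent Exponent

THEOREM 5. *Almost surely, $h_t=a_t^{\sqrt2+o(1)}$.*

THEOREM 6. *Almost surely, $t\le a_t^{2+\sqrt2+o(1)}$.*

These are proved in Appendices E and F.

**Remark II** Here is the informal reason for $\sqrt2$. Suppose that the stiffness at norm $a$ is $a^p$, so that the error is $a^{-1-p}$. Stiffness at norm $a$ comes from queries made when the error was about $1/a$, hence when the norm was $a'=a^{1/(1+p)}$. The norm is the cumulative error, so there were about $aa'$ such queries. Thus $p=1+1/(1+p)$.

PROOF OF THEOREM 1. Theorems 3 and 5 give
$$\sigma_t\le a_t^{-1-\sqrt2+o(1)}.\tag{3}$$
By Theorem 2, the cumulative error then needs at least $a_t^{2+\sqrt2-o(1)}$ rounds to grow from $S_t/2$ to $S_t$. Together with Theorem 6, this gives $a_t=t^{1/(2+\sqrt2)+o(1)}=t^{1-1/\sqrt2+o(1)}$. The three claims follow from (3) and $a_t=\Theta(S_t)$. □

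## 4. IMPLICATIONS FOR RELEVANCE FEEDBACK

**Label cost.** Bringing the error permanently below $\epsilon$ takes $\epsilon^{-\sqrt2+o(1)}$ labels. The algorithm tolerates every noise rate below one half without retuning, but it does not converge exponentially even with perfect labels.

**Comparison with passive learning.** Minimizing the zero-one loss on $t$ random examples gives expected error $O((\log t)/t)$ in this model [Massart and Nédélec 2006]. The SVM loop is therefore polynomially slower than the best passive learner.

**Batches and kernels.** A fixed batch size, a diversity rule as in step 3, and a semi-supervised deformation of the linear kernel can change the average error only by a factor $t^{o(1)}$. This is compatible with the gains that Hoi et al. observed over a few rounds, but such gains cannot become a better exponent.

## 5. CONCLUSIONS

We determined the exponent of the learning curve of soft-margin SVM batch mode active learning. This answers the generalization question of Hoi et al. [2009] in the Gaussian linear model.

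The result has three main limitations. First, it is asymptotic in fixed dimension, assumes an unlimited pool, and does not quantify the $o(1)$ terms. Second, it uses Gaussian symmetry and tails, and does not cover nonlinear classifiers or imbalanced classes. Third, diversity is applied to a shortlist of fixed size. The proof suggests that a batch should also contain examples near the edge of the margin, which would supply stiffness at once. We have not analyzed such a rule.

## Appendix A: Basic Tools

Constants $c,C>0$ may depend on the parameters and on the sample path, but not on time. We work with rounds up to a large horizon $T$ and put $L=\log T$. The notation $X\lesssim Y$ means that $X\le L^{C}Y$ for large $T$. *Negligible* means smaller than every power of $1/T$. Let $\Pi$ be the projection onto $(w^*)^\perp$, let $q=w^{*\top}Qw^*$, and let $V_t=\sum_{v\in B_t}v$.

**The law of a batch.** Write $\mathbb E_t$ for expectation given the rounds before $t$, and set $\mu_tf=\mathbb E_t\sum_{v\in B_t}f(v)$. Step 3 commutes with orthogonal maps of the boundary. Hence $\mu_t$ has a density $p_t$ with respect to $N(0,P_t)$. This density is a function of $\|v\|$ with values in $[2,2m]$, multiplied by $1-\eta$, $\eta$ or $1/2$ according as $\xi$ is positive, negative or zero. We use four consequences.

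- **(P1)** $p_t\le2m$ everywhere, and $p_t\ge1$ where $\xi\ge0$.
- **(P2)** If $f\ge0$ is supported in $\|v\|\le R$ and $\tau\ge1$, then $\mu_tf\le C_{R,\tau}\,\mu_tf(\cdot/\tau)$.
- **(P3)** There is $c_0>0$ such that, if $\sigma_t>0$ and $0\le b\sigma_t\le c_0$, then $\mu_t[v\mathbf 1\{b\xi<1\}]=\kappa e_t$ with $c\le\kappa\le C$. If $\sigma_t=0$, this mean is zero.
- **(P4)** If $\sigma_t\le1/2$ and the unit vector $e\perp w^*$ is determined by earlier rounds, then $|V_t\cdot e|\ge1$ with conditional probability at least $c$.

In (P3), the direction follows from symmetry, and the truncation removes only a small Gaussian tail. For (P4), require $|x_1\cdot e|\ge m$ and all other candidates to have norm at most 1.

LEMMA 1. *Almost surely, for large $T$, all candidates up to round $T$ have norm at most $L$. Let $f_\theta$ take values in $[0,1]$, where $\theta$ ranges over a deterministic set of diameter at most $T^C$ in a space of fixed dimension. Suppose that $f_\theta(v)$ is $T^C$-Lipschitz in $\theta$ for $\|v\|\le L$. Then almost surely, for large $T$, all $t\le T$ and all $\theta$, each of*
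$$\sum_{v\in\mathcal L_t}f_\theta(v)\qquad\text{and}\qquad\sum_{s<t}\mu_sf_\theta$$
*is at most $C$ times the other, plus $CL$.*

PROOF. A norm above $L$ has negligible probability. For $Z_s=k^{-1}\sum_{v\in B_s}f_\theta(v)$, both $\exp\sum(Z_s-2\mathbb E_sZ_s)$ and $\exp\sum(\frac12\mathbb E_sZ_s-Z_s)$ are supermartingales. Apply Markov's inequality on a net of polynomial size, and then the Borel–Cantelli lemma. □

**Optimality.** We have $Qw_t=\sum_{v\in\mathcal L_t}\alpha_vv$ with $\alpha_v\in[0,1]$. Here $\alpha_v=1$ if $v\cdot w_t<1$, and $\alpha_v=0$ if $v\cdot w_t>1$. Almost surely $w_t\ne0$ for $t\ge2$, since otherwise $\sum v=0$. It also follows that
$$\Gamma_t:=F_t(0)-F_t(w_t)=\tfrac12w_t^\top Qw_t+\sum_{v\in\mathcal L_t}(1-\alpha_v).\tag{4}$$
Since $v\cdot w_t=0$ for $v\in B_t$, the increment $\gamma_t=\Gamma_{t+1}-\Gamma_t$ is
$$\gamma_t=\max_\Delta\Big[\sum_{v\in B_t}\min(v\cdot\Delta,1)-F_t(w_t+\Delta)+F_t(w_t)\Big],$$
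and the maximizer is $w_{t+1}-w_t$. Therefore
$$0\le\gamma_t\le k,\quad F_t(w_{t+1})-F_t(w_t)\le k,\quad\|w_{t+1}-w_t\|\le C,\quad\|w_t\|\le C\sqrt t,\tag{5}$$
$$\gamma_t\le kL\|P_tw_{t+1}\|\le kL\|w_{t+1}\|(\sigma_t+\sigma_{t+1}).\tag{6}$$
Define the second difference
$$\Phi_t(w,\Delta)=F_t(w+\Delta)+F_t(w-\Delta)-2F_t(w)=\Delta^\top Q\Delta+\sum_{v\in\mathcal L_t}\varphi(v),$$
where $\varphi(v)=(|v\cdot\Delta|-|v\cdot w-1|)_+$. The summand vanishes unless the kink of $v$ meets the segment $[w-\Delta,w+\Delta]$. If $|v\cdot\Delta|\le1$ for all $v\in B_t$, then trying $\pm\Delta$ gives
$$\gamma_t\ge|V_t\cdot\Delta|-\Phi_t(w_t,\Delta).\tag{7}$$

LEMMA 2. *Let $e\perp w^*$ be a unit vector with $|V_t\cdot e|\ge1$. Let $A=1+\|w_t\|$, $|b-a_t|\le2Lr_t|a_t|$ and $0<\varrho\le1/2$. If $|b\xi-1|\ge\varrho$ for all $v\in\mathcal L_t$, then $\sigma_t+\sigma_{t+1}\gtrsim\varrho/A$. If this holds with one exception, then $\sigma_t+\sigma_{t+1}\gtrsim\min(\varrho,A^{-2})/A$.*

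PROOF. In the first case take $\delta=L^{-3}\varrho$ and $\Delta=\delta e$. In the second, with exception $v_0$, take
$$\delta=L^{-3}\min(\varrho,A^{-2}),\qquad\Delta=\delta\Big(e-\frac{v_0\cdot e}{\xi_0}w^*\Big).$$
Then $v_0\cdot\Delta=0$ and $1/|\xi_0|\le2|b|$. We may assume that $A\sigma_t\le\delta$, so $r_t\le\delta$. Every nonexceptional $v$ satisfies
$$|v\cdot(w_t\pm\Delta)-b\xi|\le6L\delta(1+|b\xi|)<|b\xi-1|.$$
Hence $\Phi_t(w_t,\Delta)=\Delta^\top Q\Delta=o(\delta)$. For $v\in B_t$ we have $|\xi|\le L\delta/A$, so $v\cdot\Delta=\delta\,v\cdot e+o(\delta)$. Now (7) gives $\gamma_t\ge\delta/2$, and (6) finishes the proof. □

Let $b_t$ minimize $b\mapsto F_t(bw^*)$, and put $D_t=F_t(b_tw^*)-F_t(w_t)$.

LEMMA 3. *We have $|b_t-a_t|\le C\sqrt{D_t}$ and $|b_{t+1}-b_t|\le CL\sigma_t$. If $a_t\ge1$ and $Lr_t\le1/4$, then $|b_t-a_t|\le2Lr_ta_t$.*

PROOF. The first two claims follow from strong convexity. For the third, assume $r_t>0$ and note that
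$$\sum\alpha_v\xi=qa_t+O(r_t).\tag{8}$$
At $b=a_t(1+2Lr_t)$, every example with $b\xi\le1$ has $v\cdot w_t<1$, and all others have $\xi>0$. So each subgradient along the axis is at least $qb-\sum\alpha_v\xi>0$. At $b=a_t(1-2Lr_t)$, every example with $\alpha_v>0$ has $b\xi<1$, and those with $\xi\le0$ have $\alpha_v=1$. So each subgradient is at most $qb-\sum\alpha_v\xi<0$. □

## Appendix B: Proof of Theorem 2

PROOF. **Step 1: at least $ct$ rounds $s<t$ satisfy $\|P_sw_t\|\le C$.** If $v$ is the first example of a round, that round raises $\min F$ by at least
$$\min_\Delta\big[\tfrac12\Delta^\top Q\Delta+(1-v\cdot\Delta)_+\big]\ge c/(1+\|v\|^2).$$
So $F_t(w_t)\ge ct$ eventually. Let $N$ count the examples with $|v\cdot w_t|\le1$. Optimality gives $w_t^\top Qw_t+\sum(v\cdot w_t)_-\le N$. Hence
$$F_t(w_t)\le\tfrac12w_t^\top Qw_t+N+2\sum(v\cdot w_t)_-\le3N.$$
Since $\mu_s\{|v\cdot w|\le2\}\le C/\|P_sw\|$, Lemma 1 proves the claim.

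**Step 2: $\Gamma_T=o(T)$.** Suppose not. Then for some rational $\varepsilon>0$ and infinitely many $T$, at least $\varepsilon T$ rounds $t\in[\varepsilon T,T)$ have $\gamma_t\ge k\varepsilon$ and only candidates of norm at most $1/\varepsilon$. By Step 1 and averaging, one round $s_0$ satisfies $\|P_{s_0}w_t\|\le C$ for $cT$ of these $t$. By (5), the corresponding pairs $(w_t,w_{t+1})$ are covered by $O(\sqrt T)$ cells of diameter $\varepsilon^2/32$. Some cell contains $c\sqrt T$ rounds. Let $t$ be its last.

Each earlier round in this cell supplies an example with
$$\|v\|\le1/\varepsilon,\qquad|v\cdot w_t|\le\varepsilon/32,\qquad v\cdot w_{t+1}\ge\varepsilon/2.$$
Take a Lipschitz cutoff of this set that relaxes each inequality by a factor of two. Apply Lemma 1, then (P2) with $\tau=8/\varepsilon$, then Lemma 1 again. This yields $c\sqrt T$ examples of $\mathcal L_t$ with $|v\cdot w_t|\le1/2$ and $v\cdot w_{t+1}\ge2$. At $w_{t+1}$, each of their losses exceeds its linearization at $w_t$ by at least 1. So $F_t(w_{t+1})-F_t(w_t)\ge c\sqrt T$, contrary to (5).

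**Step 3: $r_t\to0$.** By (4), only $o(t)$ examples have $v\cdot w_t>1$. The same dilation argument shows, for each $\varepsilon$, that only $o(t)$ have $\|v\|\le1/\varepsilon$ and $v\cdot w_t\ge\varepsilon$. Thus $\sum\min((v\cdot w_t)_+,1)=o(t)$. Since $\Gamma_t\ge0$, also $\sum(v\cdot w_t)_-=o(t)$. Lemma 1 and (P1) now give
$$\sum_{s<t}\min(\|P_sw_t\|,1)=o(t).$$

Suppose that $r_t\ge\varepsilon$ along a subsequence. For all but $o(t)$ rounds $s<t$,
$$\|P_s-P_t\|=\|P_sw_t\|\,\sigma_t/r_t\le\sigma_t/4,$$
so $\sigma_s>0$ and $e_s\cdot e_t\ge1/2$. By (P3) with $b=0$ and the strong law for the vector martingale $\sum(V_s-\mathbb E_sV_s)$, we get $\sum_{v\in\mathcal L_t}v\cdot e_t\ge ct$. But
$$\sum v=Qw_t+\sum(1-\alpha_v)v$$
has norm $o(t)$, by (4), (5) and the Cauchy–Schwarz inequality. This is a contradiction.

**Step 4: $S_t\ge t^{1/14}$.** If adapted variables satisfy $\mathbb E_sZ_s^2\le C\sigma_s$, the martingale strong law gives
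$$\sum_{s<t}(Z_s-\mathbb E_sZ_s)=o(S_t)+O(1).\tag{9}$$
Hence $\sum_{\mathcal L_t}|\xi|\le C(1+S_t)$, and (8) gives $\|w_t\|\le C(1+S_t)$.

Let $T$ be a power of two and $\beta=T^{1/13}$. Call a round *wide* if $\sigma_s\ge\beta^{-2}$. In a wide round, $x\cdot w^*$ has conditional density at most $\beta^2$. So, except with probability $O(1/\beta)$, the values $|x\cdot w^*|$ in the first $\beta^3$ wide rounds are pairwise $\beta^{-9}$ apart. By Borel–Cantelli this holds for all large dyadic $T$.

Suppose that $S_T\le\beta$. Then at most $\beta^3$ rounds before $T$ are wide. For $t<T$, an example with $|a_t\xi-1|<\beta^{-10}$ comes from a wide round and forces $|a_t|\ge1/(2L)$. There is therefore at most one such example. For a fixed $e$, (P4) gives $cT$ rounds with $|V_t\cdot e|\ge1$. In each, Lemma 2 with $b=a_t$ gives $\sigma_t+\sigma_{t+1}\gtrsim\beta^{-11}$. So $S_T\gtrsim\beta^2$, a contradiction. Monotonicity of $S_t$ proves the claim.

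**Step 5: $a_t\ge cS_t$.** By (9) and (P3), there are $c_1,R>0$ such that eventually $\sum\xi\ge4c_1S_t$ and $\sum_{\|v\|>R}|\xi|\le c_1S_t$. Call $t$ *bad* if $qa_t\le c_1S_t$. For a large bad $t$, (8) shows that the examples with $\|v\|\le R$ and $v\cdot w_t\ge1$ have $\sum|\xi|\ge c_1S_t$. Let $s<t$ be the last round containing one of them. Then $S_s\ge cS_t$ and $1/R\le\|w_t\|\sigma_s+r_t$. Hence $\|w_s\|\le2Rr_s\|w_t\|$, and
$$\|w_s\|/S_s=o(\|w_t\|/S_t).\tag{10}$$
The ratio $\|w_t\|/S_t$ is positive and bounded. Infinitely many bad rounds would therefore make it reach record lows that tend to zero. Those record rounds are themselves bad, and (10) is impossible at a record low. □

## Appendix C: Proof of Theorem 3

From now on, when the rounds under discussion have $a_t=O(b)$, we take $T=\lceil b^{15}\rceil$. Theorem 2 permits this. Put
$$\mathcal N(b)=\{aw^*+u:\ u\perp w^*,\ |a/b-1|\le L^{-5},\ \|u\|\le L^{-5}\},$$
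$$|\Delta|_b=|\Delta\cdot w^*|/b+\|\Pi\Delta\|+T^{-2}.$$

LEMMA 4. *The following hold for large $b=\Theta(a_t)$.*

(i) *If $w\pm\Delta\in\mathcal N(b)$, then each of $\Phi_t(w,\Delta)$ and $M_t(b)[\Delta]$ is at most $C$ times the other, plus $CL^2|\Delta|_b$.*

(ii) *If $|b'/b-1|\le L^{-3}$, then $M_t(b')$ and $M_t(b)$ agree up to constant factors.*

(iii) *$M_t(b)[\Delta]\ge c\,h_t(b)\|\Pi\Delta\|^2$, $\ H_t(b)\le Cb^2$, and $H_t(b)\lesssim b^{4/5}h_t(b)^{3/5}$.*

PROOF. In round $s$ write $v=\chi e_s+z$ with $z\perp e_s$. Then also $z\perp w^*$. Under $N(0,P_s)$, the variables $\chi$ and $z$ are independent Gaussians. The second derivative of the hinge is a point mass, so integrating over $\chi$ gives
$$\mu_s\varphi=\int_{-1}^1(1-|\tau|)\,\mathbb E_z\bigg[p_s(v)(v\cdot\Delta)^2\frac{e^{-\chi^2/2}}{\sqrt{2\pi}\,|e_s\cdot w'|}\bigg]d\tau,\tag{11}$$
where $w'=w+\tau\Delta$ and $\chi=(1-z\cdot w')/(e_s\cdot w')$. This holds whenever $e_s\cdot w'$ does not vanish, and both sides may be restricted to any set of values of $z$.

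If $\rho_s<1/(2L)$, no kink with $\|v\|\le L$ meets $\mathcal N(b)$, and the term in (2) is negligible. Otherwise restrict to $\|z\|\le L$, at negligible cost. Then
$$e_s\cdot w'=\rho_s(1+O(L^{-4})),\qquad\chi=\rho_s^{-1}(1+O(L^{-4}))>0.$$
By (P1) and the symmetry of $z$, expression (11) is comparable to the term of round $s$ in (2). A kink that meets $\mathcal N(b)$ has $|\xi|\le2/b$, so $\varphi\le L|\Delta|_b$. Lemma 1, applied to $\min(1,\varphi/(L|\Delta|_b))$, gives (i). Part (ii) follows from (2) by the same split at $1/(2L)$.

For (iii), each term of (2) is at most $C\min(\rho_s,1/\rho_s)\|\Delta\|^2$, and $\sum\rho_s=bS_t\le Cb^2$. Thus $H_t(b)\le Cb^2$. At $\Delta=w^*$ each term is at most $C\rho_s/b^2$, so $M_t(b)[w^*]\le C$. Since $M_t(b)[\Delta]\ge\|\Delta\|^2$, it follows that $M_t(b)[\Pi\Delta]\le CM_t(b)[\Delta]$, which gives the first claim.

Finally, let $\Lambda\ge1$. A round with $\rho_s\ge\Lambda$ has $S_s\le C\|w_s\|\le Cb/\Lambda$. There are at most $Cb^2/\Lambda^2$ such rounds, and together they contribute at most $Cb^2/\Lambda^3$. Apart from finitely many, every other nonnegligible term is isotropic on $(w^*)^\perp$ up to a factor $C(\Lambda^2+L^2)$. Therefore
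$$H_t(b)\lesssim\Lambda^2h_t(b)+b^2/\Lambda^3.$$
Take $\Lambda=\max(1,(b^2/h_t(b))^{1/5})$. □

LEMMA 5. *Let $b$ be large and $E=F_t(bw^*)-F_t(w_t)\le Cb^{1.9}$. Put $h=h_t(b)$. Then $|a_t-b|\le C\sqrt E$ and $r_t\lesssim\sqrt{E/h}+1/h$.*

PROOF. The first claim is strong convexity. Take $\Delta=\frac12\min(1,L^{-5}/r_t)(w_t-bw^*)$. Since $F_t$ decreases along the segment from $bw^*$ to $w_t$, we have $\Phi_t(bw^*+\Delta,\Delta)\le E$. Lemma 4 gives
$$h\|\Pi\Delta\|^2\lesssim E+\|\Pi\Delta\|+\sqrt E/b+T^{-2}\lesssim E+\|\Pi\Delta\|+1/h.$$
Since $r_t\le1$, we also have $r_t\lesssim\|\Pi\Delta\|$. □

LEMMA 6. *$D_t\le a_t^{1.9}$ for infinitely many $t$.*

PROOF. If $r_t\le a_t^{-0.1}$ and $t$ is large, Lemma 4 gives $D_t\le\Phi_t(w_t,u_t)\le a_t^{1.9}$. So suppose that $r_t>a_t^{-0.1}$ for all large $t$.

Fix such a $t$, and put $a=a_t$ and $\Delta=(w_{t+1}-w_t)/2$. The rounds with $a^{0.8}\le S_s\le2a^{0.8}$ satisfy $1\le a\sigma_s\le Ca^{0.2}$, and there are at least $ca^{1.6}$ of them. If $\|P_t\Delta\|\ge a^{-0.2}$, then $\|P_s\Delta\|\ge a^{-0.2}/2$ in each of these rounds.

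Apply (11) to the segment $[w_t,w_{t+1}]$, restricted to $\|z\|\le1$ and $(z\cdot\Delta)(e_s\cdot\Delta)\ge0$. There $\chi=\Theta(1/(a\sigma_s))$, so
$$\mu_s\varphi\ge c(a\sigma_s)^{-3}\|P_s\Delta\|^2\ge c/a.$$
Lemma 1 gives $F_t(w_{t+1})-F_t(w_t)\ge\Phi_t(w_t+\Delta,\Delta)\ge ca^{0.6}$, contrary to (5).

Hence $\|P_t\Delta\|<a^{-0.2}$, and (6) gives $\gamma_t=o(r_t)$. Since $\sum_{s<t}r_s\le CS_t^2$, we obtain $\Gamma_t=o(a_t^2)$. This contradicts (4). □

The next lemma is the main step. It shows that the gap $D_t$ contracts even when the curvature is very different in different directions.

LEMMA 7. *Fix $0<\varepsilon<1/200$. Let $s$ be large, and suppose that $X=\max(D_s,a_s^\varepsilon/h_s)\le a_s^{1.9}$. Then there is $n\ge1$ such that $D_{s+n}\le a_s^{-\varepsilon/3}X$ and*
$$D_j\le2X,\qquad|a_j-a_s|\le Ca_s^{0.95}\qquad(s\le j\le s+n).$$

PROOF. Put $b=b_s$, $p=bw^*$, $h=h_s(b)$ and $H=H_s(b)$. By the choice of $b$, there is $g\perp w^*$ with $-g\in\partial F_s(p)$. Take the one of least norm. If $g\neq0$, convexity gives $\Phi_s(p,\tau g/\|g\|)\ge\tau\|g\|-D_s$. Lemma 4 with $\tau=L^{-5}\min(1,\sqrt{X/H})$ then yields
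$$\|g\|^2\lesssim X(H+X).\tag{12}$$

Define
$$R(Z)=\min(1,\sqrt{Z/h}),\qquad n=\lceil b^\varepsilon R(X)(H+X)\rceil,\qquad E_j=F_j(p)-F_j(w_j).$$
Then $D_j\le E_j$ and $E_s=D_s$. Let $t$ be the first round in $[s,s+n]$ with $E_t>2X$, or $s+n$ if there is none. Put $Z=\max(2X,E_t)$ and $R=R(Z)$. Up to round $t$, one round raises $E_j$ by at most $CL$, so $Z\le Cb^{1.9}$. Lemma 5 gives, for $s\le j\le t$,
$$|a_j-b|\le C\sqrt Z,\qquad r_j\lesssim R,\qquad\sigma_j\lesssim R/b.$$

*Removing the motion along the axis.* Let $U_l=\sum_{v\in B_l}v\mathbf 1\{b\xi<1\}$. Its negative is a subgradient at $p$ of the loss of round $l$. Convexity gives, for $s\le i\le j$,
$$E_j-E_i\le\sum_{l=i}^{j-1}U_l\cdot(w_j-p),\qquad E_j\le\Big(g+\sum_{l=s}^{j-1}U_l\Big)\cdot(w_j-p).$$
Let $\nu$ be the maximum of $|U_l\cdot w^*|\,|a_j-b|$ over $l,j\in[s,t]$, so that $\nu\lesssim R\sqrt Z/b$. Put $\tilde E_j=E_j-(j-s)\nu$ and $W_{ij}=\sum_{l=i}^{j-1}\Pi U_l$. For $j\le t$ we get
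$$W_{ij}\cdot u_j\ge\tilde E_j-\tilde E_i,\qquad(g+W_{sj})\cdot u_j\ge\tilde E_j.\tag{13}$$

The correction is small. Indeed, $R/\sqrt Z\le R(X)/\sqrt X$ and $R(X)^2\le\min(1,(X/h)^{3/5})$. With Lemma 4(iii), this gives
$$\frac{n\nu}Z\lesssim\frac{b^\varepsilon R(X)^2(H+X)}{b\sqrt X}\lesssim b^\varepsilon\Big(\frac X{b^2}\Big)^{1/10}\lesssim b^{-\varepsilon},\qquad\frac RZ\le\frac1{\sqrt{Zh}}\lesssim b^{-\varepsilon/2}.\tag{14}$$

*The restoring drift.* Since $b\sigma_l\le Cr_l\to0$, property (P3) applies. The vector $\Pi e_l$ equals $-(a_l/\|w_l\|)u_l/r_l$. Hence
$$\Pi U_l=-\beta_lu_l+\zeta_l\qquad(s\le l\le t),$$
where $\beta_l\gtrsim1/R$ and $\zeta_l=\Pi U_l-\mathbb E_l\Pi U_l$. If $r_l=0$ the mean is zero, and we set $\beta_l=1/R$.

Let $Y_l$ be either $W_{il}$ or, with $i=s$, $g+W_{sl}$. Then
$$\|Y_{j+1}\|^2=\|Y_i\|^2+\sum_{l=i}^j\big(-2\beta_lY_l\cdot u_l+2Y_l\cdot\zeta_l+\|\Pi U_l\|^2\big).\tag{15}$$
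Truncate the candidates at norm $L$ and apply Azuma's inequality, stopping at each dyadic value of $\|Y_l\|$. A union bound over $s,i,j\le T$ shows that, except with negligible probability,
$$\Big|\sum_{l=i}^jY_l\cdot\zeta_l\Big|\le L^2\sqrt{j-i+1}\,\Big(1+\max_{i\le l\le j}\|Y_l\|\Big).$$
Suppose that $Y_l\cdot u_l\ge0$ throughout $[i,t]$. Then (15) first gives $\max\|Y_l\|^2\lesssim\|Y_i\|^2+t-i+1$, and then
$$\sum_{l=i}^tY_l\cdot u_l\lesssim R\,(\|Y_i\|^2+t-i+1).\tag{16}$$

*The last iterate.* Suppose that $i<t$ minimizes $\tilde E$ on $[i,t]$. By (13) and (16), the minimizer $i'$ on $((i+t)/2,t]$ satisfies $\tilde E_{i'}-\tilde E_i\lesssim R$. Also $i'$ minimizes $\tilde E$ on $[i',t]$. Starting from the minimizer on $[s,t]$, we reach $t$ in $O(L)$ such steps. Hence
$$\tilde E_t-\min_{[s,t]}\tilde E\lesssim R.\tag{17}$$
With (14), this gives $E_t\le X+o(Z)$. So $E_t>2X$ is impossible, and $t=s+n$.

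Either $\min\tilde E\le0$, or (16) applies to $g+W_{sl}$. In the latter case (12) gives
$$\min\tilde E\lesssim R(\|g\|^2/n+1)\lesssim b^{-\varepsilon/2}X.$$
In both cases, (14) and (17) give $E_{s+n}\lesssim b^{-\varepsilon/2}X$. □

PROOF OF THEOREM 3. Fix $\varepsilon$. By Lemma 6, we can start Lemma 7 at an arbitrarily late round. Its hypothesis holds again at round $s+n$. It therefore divides all later rounds into blocks with starting rounds $s_0<s_1<\cdots$, whose values of $X$ satisfy
$$X_{i+1}\le\max\big(a_{s_i}^{-\varepsilon/3}X_i,\ a_{s_{i+1}}^\varepsilon/h_{s_{i+1}}\big).\tag{18}$$
Since $h\ge1$, eventually $X_i\le a_{s_i}^\varepsilon$. As $\varepsilon$ is arbitrary,
$$D_t\le a_t^{o(1)}.\tag{19}$$

For (ii), put $b=a_i$. If a round $l\in[i,j)$ has $h_l\ge b^\varepsilon$, then Lemma 5 and (19) give $r_l\le b^{-\varepsilon/3}$, so its term in (2) is negligible. Let $l$ be the last round of $[i,j)$ with $h_l<b^\varepsilon$, if there is one. The rounds in $[i,l)$ have $\rho_s\le1$. Their terms are thus negligible or isotropic on $(w^*)^\perp$ up to a factor $CL^2$. In every unit direction they sum to $\lesssim h_l\le b^\varepsilon$. Round $l$ adds at most $C$. This proves (ii).

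For (i), apply (18) over the $\lceil9/\varepsilon\rceil$ blocks that precede the block of $t$. Across them, $a$ changes by a factor $1+O(a_t^{-0.05})$. By (ii), each of their starting rounds $s$, and that of the block of $t$, satisfies $h_t\le a_t^{o(1)}h_s$. Since $h_t\le Ca_t^2$, we get $D_t\le a_t^{\varepsilon+o(1)}/h_t$. Lemma 5 gives $r_t\le a_t^{\varepsilon/2+o(1)}/h_t$. □

## Appendix D: Proof of Theorem 4

PROOF. We may assume that $\varepsilon<1$. Put $b=a_i$, $h=h_i$ and $\delta=b^{-\varepsilon/2}/h$. Let $e$ be a unit vector attaining $h_i$, and let $j>i$ be the first round with $|a_j/b-1|\ge L^{-6}$. Theorem 3 and Lemma 4(ii) give
$$M_j(b)[e]\le b^{o(1)}h,\qquad\sigma_l\le b^{-1+o(1)}/h\qquad(i\le l\le j).$$
By Lemma 3 and (19), the axis minimizer $b_l$ crosses an interval of length at least $bL^{-6}/2$, in steps of size at most $b^{-1+o(1)}/h$.

Call an example *heavy* if $|v\cdot e|\ge L^{-3}$. Call a round $l\in[i,j)$ *blocked* if some heavy $v\in\mathcal L_l$ has $|b_l\xi-1|\le5L\delta$, and *free* otherwise. A blocking example has $|b\xi-1|\le3L^{-6}$. By the computation in Lemma 4,
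$$\sum_{s<j}\mu_s\big[(v\cdot e)^2\mathbf 1\{|b\xi-1|\le L^{-5}\}\big]\le CM_j(b)[e].$$
Lemma 1, with a Lipschitz cutoff, therefore bounds the number of blocking examples by $b^{o(1)}h$. All steps of $b_l$ in blocked rounds lie in a set of measure at most
$$b^{o(1)}h\big(b\delta+1/(bh)\big)\le b^{1-\varepsilon/3}.$$
Hence at least $b^{2-o(1)}h$ rounds are free. Whether a round is free is determined before its batch is drawn. By (P4), a Chernoff bound and Borel–Cantelli over $i$, a constant fraction of the free rounds have $|V_l\cdot e|\ge1$.

Consider one of these rounds. If $r_l>\delta$, then $\sigma_l\ge\delta/(2b)$. Otherwise Lemma 3 shows that no heavy kink meets the segment $[w_l-\delta e,w_l+\delta e]$. All other examples have $\varphi\le L^{-3}\delta$. Apply Lemma 1 to $\min(1,L^3\varphi/\delta)$ and use (11). This gives
$$\Phi_l(w_l,\delta e)\le C\delta^2M_j(b)[e]+CL^{-2}\delta\le\delta/2.$$
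By (7), $\gamma_l\ge\delta/2$. By (6), in either case $\max(\sigma_l,\sigma_{l+1})\gtrsim\delta/b$. This proves the theorem. □

## Appendix E: Proof of Theorem 5

PROOF. Let $p_-$ and $p_+$ be the lower and upper limits of $\log h_t/\log a_t$. They lie in $[0,2]$. Write $a=a_t$.

*Upper bound.* Only rounds with $\sigma_s\ge1/(2La)$ contribute nonnegligibly to $M_t(a)$. Theorem 3 gives $\sigma_s\le a_s^{-1-p_-+o(1)}$. These rounds therefore have $a_s\le a^{1/(1+p_-)+o(1)}$, and by Theorem 2 the sum of their $\sigma_s$ obeys the same bound. Each contributes at most $Ca\sigma_s$. Hence
$$p_+\le1+\frac1{1+p_-}.\tag{20}$$

*Lower bound.* Fix a small $\varepsilon>0$, and let $i$ be the first round with $a_i\geq 1$ and $a_ih_i\ge a^{1-2\varepsilon}$. Applying Theorem 3(ii) to rounds $i-1$ and $i$ shows that $a_ih_i=a^{1-2\varepsilon+o(1)}$. Thus
$$a^{(1-2\varepsilon)/(1+p_+)-o(1)}\le a_i\le a^{1-2\varepsilon+o(1)}.$$
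Theorem 4 supplies at least $a_ia^{1-3\varepsilon}$ rounds with $1\le a\sigma_l\le a^{3\varepsilon}$. They precede $t$, because $S_l\le Ca_i<S_t$. Each contributes at least $c(a\sigma_l)^{-3}\ge ca^{-9\varepsilon}$ to (2) in every unit direction orthogonal to $w^*$. Letting $\varepsilon\to0$ gives
$$p_-\ge1+\frac1{1+p_+}.\tag{21}$$

By (20) and (21),
$$(p_+-1)(1+p_-)\le1\le(p_--1)(1+p_+).$$
This forces $p_+\le p_-$. The two limits are therefore equal, and their square is 2. □

## Appendix F: Proof of Theorem 6

PROOF. We must exclude long stays very close to the axis. Fix a unit vector $e\perp w^*$, and call a round *active* if $|V_l\cdot e|\ge1$. By (P4), at least $ct$ of the first $t$ rounds are active. By (19), $b_l=(1+o(1))a_l$. It is therefore enough to show, for each large dyadic $b$, that at most $b^{2+\sqrt2+o(1)}$ active rounds have $b_l\in[b,2b]$.

*The kinks.* Let $\mathcal K$ be the set of axis crossings $1/\xi$ of the examples up to round $T$ that have $\xi\ge1/(4b)$. It is nonempty for large $b$. These examples come from rounds with $\sigma_s\ge1/(4Lb)$. By (3), which uses only Theorems 3 and 5, such rounds have $a_s\le b^{\sqrt2-1+o(1)}$. They all precede the rounds being counted, and there are at most $b^{\sqrt2+o(1)}\le b^{1.42}$ of them.

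In such a round, $b\,x\cdot w^*$ has conditional density at most $2L$. Sum over the pairs of candidates from the first $b^{1.42}$ such rounds. We get
$$\mathbb E\sum\big|\,b|x\cdot w^*|-b|x'\cdot w^*|\,\big|^{-0.99}\lesssim b^{2.84}.$$
By Markov's inequality and Borel–Cantelli, this sum is eventually at most $b^{2.9}$. The same sum with exponent $-1$ is then at most $b^3$. For $z\in\mathcal K$, let $\operatorname{gap}(z)$ be its distance to the rest of $\mathcal K$. Since $|z-z'|=zz'|\xi-\xi'|$,
$$\sum_{z\in\mathcal K,\ z\ge3b/4}\frac b{\operatorname{gap}(z)}\le Cb^3.\tag{22}$$

*Error accumulated in an interval.* Let $I\subset[b,2b]$ be an interval containing at most one point of $\mathcal K$. We claim that
$$\sum_{l:\ b_l\in I}(\sigma_l+\sigma_{l+1})\le C(|I|+1/b).\tag{23}$$
Let $i$ and $j$ be the first and last rounds in this sum. Subtracting the optimality conditions for $b_i$ and $b_j$ gives
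$$\sum_{s=i}^{j-1}V_s\cdot w^*\le q|I|+1/b.$$
By (3), every round in $[i,j+1]$ has $\sigma_s\le b^{-2}$. For any round with this property, (P1) and (P3) give
$$\mathbb E_s\exp(-b^{3/2}V_s\cdot w^*)\le\exp(-cb^{3/2}\sigma_s).$$
Form the corresponding supermartingale over the rounds with $\sigma_s\le b^{-2}$, and take a union bound over $i,j\le T$. Except with probability $T^2e^{-\sqrt b}$,
$$\sum_{s=i}^{j-1}V_s\cdot w^*\ge c\sum_{s=i}^{j-1}\sigma_s-1/b.$$
This proves (23).

*Counting.* Assign each point of $[b,2b]$ to its nearest $z\in\mathcal K$. Split the points assigned to $z$ into a central interval, within distance $1/b$ of $z$, and $O(L)$ outer intervals on which the distance to $z$ varies by a factor of at most two. By Lemma 3, we may apply Lemma 2 at the axis point $b_l$.

On an outer interval at distance about $D\ge1/b$, Lemma 2 gives $\sigma_l+\sigma_{l+1}\gtrsim D/b^2$ for every active round. By (23), the number of these rounds is $\lesssim b^2$.

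On a central interval, every other point of $\mathcal K$ is at distance at least $\operatorname{gap}(z)/2$. Lemma 2, with one exception allowed, gives
$$\sigma_l+\sigma_{l+1}\gtrsim b^{-1}\min\big(\operatorname{gap}(z)/b,\ b^{-2}\big).$$
By (23), the number of active rounds there is $\lesssim b^2+b/\operatorname{gap}(z)$.

Summing over all intervals and using (22), the total is $\lesssim b^2|\mathcal K|+b^3\le b^{2+\sqrt2+o(1)}$. □

## REFERENCES

BALCAN, M.-F. AND LONG, P. M. 2013. Active and passive learning of linear separators under log-concave distributions. In *Proc. COLT*.

BRINKER, K. 2003. Incorporating diversity in active learning with support vector machines. In *Proc. ICML*.

CUI, H. AND LU, Y. M. 2026. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031.

CUI, H., MIGNACCO, F., AND MORI, F. 2026. Towards optimal selection schedules for online active learning. arXiv:2610.23477.

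DASGUPTA, S., KALAI, A. T., AND MONTELEONI, C. 2005. Analysis of perceptron-based active learning. In *Proc. COLT*.

GOLOMB, S. W. 1966. Problem 5407. *American Mathematical Monthly 73*, 674.

HOI, S. C. H., JIN, R., ZHU, J., AND LYU, M. R. 2009. Semi-supervised SVM batch mode active learning with applications to image retrieval. *ACM Trans. Inf. Syst. 27*, 3.

KINZEL, W. AND RUJÁN, P. 1990. Improving a network generalization ability by selecting examples. *Europhysics Letters 13*, 473–477.

LIU, S. AND LI, X. 2023. Understanding uncertainty sampling via equivalent loss. arXiv:2307.02719.

MASSART, P. AND NÉDÉLEC, É. 2006. Risk bounds for statistical learning. *Annals of Statistics 34*, 5, 2326–2366.

MUSSMANN, S. AND LIANG, P. 2018. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. In *Proc. NeurIPS*. arXiv:1812.01815.

RAJ, A. AND BACH, F. 2022. Convergence of uncertainty sampling for active learning. In *Proc. ICML*.

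SCHOHN, G. AND COHN, D. 2000. Less is more: Active learning with support vector machines. In *Proc. ICML*.

SHAMIR, O. AND ZHANG, T. 2013. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *Proc. ICML*.

TONG, S. AND CHANG, E. 2001. Support vector machine active learning for image retrieval. In *Proc. ACM Multimedia*.

TONG, S. AND KOLLER, D. 2000. Support vector machine active learning with applications to text classification. In *Proc. ICML*.

YAN, S. AND ZHANG, C. 2017. Revisiting perceptron: Efficient and label-optimal learning of halfspaces. In *Proc. NIPS*.
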